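\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wbK}{\overline{K}}
\newcommand{\E}{{\rm E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\numberwithin{equation}{section}

\title{Neighborhood selection with unknown blocks:\\ a sharp threshold for every block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Polonik describe dependence between the blocks of a network by a latent Gaussian graphical model, and estimate its graph from many networks with known blocks. We treat unknown blocks in sparse networks, where the latent variables cannot be estimated and the blocks are visible only through dependence among the ties. We show that each block has its own sharp recovery threshold, given by a load balancing problem built from the latent covariance matrix. Up to a vanishing fraction of the actors, the blocks above their thresholds are recovered, together with their covariances, and no method finds those below. We also determine the mutual information between partition and data to first order. In the model of Wang and Polonik the graph is recovered exactly once all blocks are above threshold. If the probabilities between blocks are random and dependent as well, a single network suffices to recover almost all of the graph.
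\end{abstract}

\section{Introduction}

A social network on the actors $\cV=\{1,\dots,N\}$ is recorded as a symmetric binary matrix $Y$, in which $Y_{ij}=1$ indicates a tie. Ties are rarely independent, and a basic task is to find out which of them depend on which. In the Markov graphs of \cite{FS} the answer is part of the model specification. \cite{SH} confine dependence to the interior of blocks of actors, and \cite{Sch} estimates such blocks. \cite{WP} consider dependence \emph{between} blocks. They put a Gaussian graphical model on the log-odds of the block densities, and estimate its graph by the neighborhood selection method of \cite{MB}.

Their analysis needs three things: the blocks are known, each block contains enough ties to estimate its density in every network, and the number of networks tends to infinity. In this paper we determine what can be learned without these assumptions.

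Let $N=Kb$, let $\wbK=\{1,\dots,K\}$, and let $\cZ$ be the set of maps $z:\cV\to\wbK$ that take each value $b$ times. A \emph{cell} is an unordered pair $u=\{k,l\}$ of labels, where $k=l$ is allowed. We observe $n\ge1$ independent networks with a common unknown $z\in\cZ$. Given the cell probabilities, the ties are independent and
\begin{equation}\label{m1}
Y^{(t)}_{ij}\sim{\rm Bernoulli}\big(p^{(t)}_{\{z[i],z[j]\}}\big),\qquad i<j,\quad t=1,\dots,n.
\end{equation}
On a set $\cU$ of cells these probabilities are random:
\begin{equation}\label{m2}
\log\frac{p_u^{(t)}}{1-p_u^{(t)}}=\mu+\epsilon_u^{(t)},\qquad
(\epsilon^{(t)}_u)_{u\in\cU}\sim N(0,\Sigma),\qquad \sigma_{uu}=1 .
\end{equation}
Let $\rho$ be their common mean, and put $p_u^{(t)}=\rho$ for $u\notin\cU$. We consider two choices of $\cU$.
\begin{itemize}
\item In the \emph{first order model}, $\cU$ consists of the $K$ diagonal cells. This is the model of \cite{WP} with constant mean and with no contrast between the average densities within and between blocks.
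\item In the \emph{second order model}, $\cU$ consists of all cells. This allows the second order dependencies that \cite{WP} mention but do not study.
\end{itemize}
The targets are $z$ and the edge set $E=\{\{u,v\}:d_{uv}\ne0,\ u\neq v\}$ of $D=(d_{uv})=\Sigma^{-1}$. Every tie has probability $\rho$, so all information about the blocks comes from dependence. We work in the sparse regime $b^2\rho\to0$, in which most cells of a network contain no tie at all.

Our main result says which blocks can be found. Let $m_u$ be the number of pairs of actors in cell $u$, and let
\[
h(s)=se^s-e^s+1\ge0 .
\]
Apart from borderline blocks and a vanishing fraction of the others, the recoverable blocks are those in the set $A\subset\wbK$ that maximizes
\begin{equation}\label{var}
\frac{n\rho^2}{2}\sum_{u,v\in\cU:\ u,v\subset A}m_um_v\,h(\sigma_{uv})\;-\;|A|\,b\log K .
\end{equation}
A selector that does not know $\Sigma$ finds these blocks and their covariances. The remaining blocks cannot be found even partially, and even if $\Sigma$ is known. Thus dependence between blocks, of either sign, helps to find them. A group of dependent blocks can be recoverable when none of them would be recoverable on its own. As the amount of data grows, the network is resolved in stages, starting with its most strongly dependent part.

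Most work on thresholds for block models assumes independent ties with fixed probabilities; see \cite{AS}, \cite{BMNN} and, for many blocks, \cite{CGV}. \cite{Pei} derives a detectability bound for unknown probabilities from description lengths. \cite{LZZ} study two blocks whose contrast changes sign from network to network, and locate the thresholds up to logarithmic factors. None of these papers has dependence between blocks. \cite{VH} test for dependence among the rows of a single Gaussian matrix, and \cite{Zhou} estimates it; there the rows are given. We are not aware of an earlier recovery threshold for unknown blocks with dependent parameters.

The form of our answer has precedents in other problems. Densest subgraphs and the balanced loads of \cite{Haj} govern the matching of correlated random graphs \citep{DD,Du}, and a similar decomposition governs the recovery of a planted subgraph \citep{LPRZ}. Our selector refines the exhaustive search of \cite{BMNN}. Deducing impossibility below a threshold from success above it is an idea used by \cite{CGHWZ}. Since our blocks have different thresholds, we apply it after supplying each block with exactly the amount of side information that it lacks.

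Section~\ref{s2} defines the loads and collects some basic facts. Section~\ref{s3} contains the selectors, the main results and examples. The proofs are in Appendix~\ref{s4}.

\section{Some preliminary facts}\label{s2}

Throughout, $H=N\log K$, $\lambda=b^2\rho$ and $W_u^{(t)}=p_u^{(t)}/\rho$. Matrices indexed by $\cU$ are extended by zero to all cells. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

A \emph{dyad} is a pair $\alpha=\{i,j\}$ of distinct actors, and its cell is $z(\alpha)=\{z[i],z[j]\}$. A \emph{couple} is an unordered pair $x=\{\alpha,\alpha'\}$ of distinct dyads, so it involves three or four actors. We write $x\subset V$ if all of them lie in $V$, and $x\sim S$ if at least one lies in $S$. Put $\sigma_x=\sigma_{z(\alpha)z(\alpha')}$. The first fact follows by dominated convergence.

\begin{fact}\label{f1}
As $\rho\to0$ we have $e^{\mu+1/2}/\rho\to1$. For $u\in\cU$, eventually $W_u\le e^{\epsilon_u}$, and $W_u-e^{\epsilon_u-1/2}\to0$ in every $L^p$, $p<\infty$. Hence $P(Y_\alpha=Y_{\alpha'}=1)=(1+o(1))\rho^2e^{\sigma_x}$ uniformly in $x=\{\alpha,\alpha'\}$.
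\end{fact}

The Kullback--Leibler divergence between Poisson laws with means $\rho^2e^{s}$ and $\rho^2$ is $\rho^2h(s)$, and specifying the block of one actor costs $\log K$. We therefore give the couple $x$ the weight
\[
\omega_x=n\rho^2h(\sigma_x)/\log K .
\]
Split each weight into nonnegative shares among the actors of its couple, and let $\ell_i$ be the total received by actor $i$. Choose the splitting to minimize $\sum_i\ell_i^2$. By strict convexity the optimal vector $(\ell_i)$ is unique, and so by symmetry it is constant on blocks. We write
\[
\ell_i=\theta_{z[i]}
\]
and call $\theta_a$ the \emph{load} of block $a$. The loads do not depend on $z$.

\begin{fact}\label{f2}
For every $V\subset\cV$ we have $\sum_{x\subset V}\omega_x\le\sum_{i\in V}\ell_i$. If $V=\{i:\ell_i>y\}$ for some real $y$, then equality holds, and
\[
\sum_{x\subset V,\ x\sim S}\omega_x\ge\sum_{i\in S}\ell_i\qquad\text{for all }S\subset V .
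\]
\end{fact}

Indeed, a couple inside $V$ gives all its weight to $V$. In an optimal splitting, a couple gives weight only to its least loaded actors, since otherwise a small transfer would reduce $\sum\ell_i^2$. Hence the actors of $\{i:\ell_i>y\}$ receive weight only from couples inside that set.

It follows that $\{i:\ell_i>1\}$ maximizes $\sum_{x\subset V}\omega_x-|V|$. This is the exact version of \eqref{var}, which also counts the negligible terms with $\alpha=\alpha'$.

\begin{fact}\label{f3}
Suppose that the eigenvalues of $\Sigma$ lie in $[1/M,M]$ and that $D$ has at most $M$ nonzero entries per row. For $\eta>0$ there are $J=J(\eta,M)$ and a symmetric matrix $w$ with at most $J$ nonzero entries per row such that $\|w-\Sigma\|\le\eta$.
\end{fact}

To see this, truncate the series $\Sigma=M^{-1}\sum_{k\ge0}(I-D/M)^k$.

\section{Neighborhood selection with unknown blocks}\label{s3}

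All limits are taken as $K\to\infty$, and $M>1$ is an arbitrary fixed constant. We first take $\rho$ to be known.

\begin{itemize}
\item[A1] \emph{The Gaussian graph.}
\begin{enumerate}
\item \emph{Nonsingularity}: $\sigma_{uu}=1$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.
\item \emph{Sparsity}: each row of $D$ has at most $M$ nonzero entries.
\item \emph{Edge strength}: the nonzero entries of $D$ have modulus at least $1/M$.
\item \emph{Complexity}: $\Sigma$ belongs to a known family $\mathcal S$ of matrices satisfying 1--3. For each fixed $\eta>0$, this family contains a Frobenius norm net of radius $\eta|\cU|^{1/2}$ with $e^{o(H)}$ elements.
\end{enumerate}
\item[A2] \emph{The networks}: $b\to\infty$, $\lambda\to0$, and $1/M\le n\lambda^2|\cU|/H\le M$.
\end{itemize}

The last condition selects the window in which the average load is of order one. The block size may grow arbitrarily slowly. In the first order model A1.4 is no restriction, because the family of all matrices satisfying A1.1--A1.3 has nets of size $e^{O(K\log K)}$.

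The letters $C,c$ denote positive constants that depend only on $M$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on fixed tuning parameters, but they are uniform in $z$ and $\Sigma$.

\subsection{Controlling the coincidence counts}

Fact~\ref{f1} suggests counting the couples in which both dyads are ties. The raw count has a heavy tail, because $j$ ties can form $\binom j2$ couples. We therefore use each tie only once.

Let $g$ be a function on couples. In each network, go through the couples with $g(x)\ne0$ in a fixed order. Keep a couple if both of its dyads are ties and it shares no dyad with a couple already kept. Let $X(g)$ be the sum of $g$ over the kept couples of all networks, and define the score
\[
\Gamma(g)=X(g)-n\rho^2\sum_x\big(e^{g(x)}-1\big).
\]

Fix $\delta\in(0,1)$ and a net of radius $\delta^2|\cU|^{1/2}$ as in A1.4. A \emph{candidate} $\zeta=(V,z',\Sigma')$ consists of a set $V\subset\cV$, a map $z':V\to\wbK$ that takes each of its values $b$ times, and an element $\Sigma'$ of the net. Let $w$ be a fixed approximation of $\Sigma'$ from Fact~\ref{f3}, with $\eta=\delta^2$. For $S\subset V$ put
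\begin{equation}\label{ker}
g_\zeta^S(x)=w_{z'(\alpha)z'(\alpha')}\,1\{x\subset V,\ x\sim S\},\qquad g_\zeta=g_\zeta^V .
\end{equation}

\begin{lemma}\label{l1}
Let A1 and A2 hold, and fix $\delta$ and $s\in[-1,1]$. There is an event, determined by the latent variables $\epsilon$ and of probability tending to one, on which
\begin{equation}\label{mgf}
\log\E\big(e^{sX(g)}\,\big|\,\epsilon\big)\le n\rho^2\sum_xe^{\sigma_x}\big(e^{sg(x)}-1\big)+o(H)
\end{equation}
holds uniformly over all $g=g_\zeta^S$.
\end{lemma}

On the scale $H$, the couples thus obey the same bounds as independent Poisson variables.

\subsection{Block selection}

Call a candidate \emph{admissible} if every subset of its actors pays for its own labels:
\begin{equation}\label{adm}
\Gamma(g_\zeta^S)\ge(1+\delta)|S|\log K-\delta^3H\qquad\text{for all }S\subset V .
\end{equation}
Candidates with $V=\emptyset$ are admissible. Our selector $(\wh V,\wh z,\wh\Sigma)$ is an admissible candidate that maximizes
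\begin{equation}\label{obj}
\Gamma(g_\zeta)-(1+\delta)|V|\log K .
\end{equation}
Let $\wh A=\wh z(\wh V)$, and let $\wh E$ be the edge set of $\wh\Sigma^{-1}$.

\begin{theorem}\label{t1}
Let A1 and A2 hold, in the first or second order model.
\begin{enumerate}
\item[(i)] Let $\delta\to0$ sufficiently slowly. For every $z$ there is a random permutation $\pi$ of $\wbK$ such that
\begin{gather}
\sum_{i\notin\wh V}(\theta_{z[i]}-1)_++\sum_{i\in\wh V}(1-\theta_{z[i]})_+=o_P(N),\label{r1}\\
\big|\{i\in\wh V:\pi(\wh z[i])\ne z[i]\}\big|=o_P(N),\label{r2}\\
\sum_{u,v\subset\wh A}\big(\wh\sigma_{uv}-\sigma_{\pi(u)\pi(v)}\big)^2=o_P(|\cU|).\label{r3}
\end{gather}
\item[(ii)] Let $z$ be uniform on $\cZ$. Every estimator $\tilde z:\cV\to\wbK$, even one that uses $\Sigma$, satisfies
\[
\E\max_{\pi:\wbK\to\wbK}\ \sum_{i:\ \pi(\tilde z[i])=z[i]}(1-\theta_{z[i]})_+=o(N).
\]
\item[(iii)] For uniform $z$, the mutual information between $z$ and $Y=(Y^{(1)},\dots,Y^{(n)})$ is
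\[
I(z;Y)=b\log K\sum_{a\in\wbK}\min(1,\theta_a)+o(H).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\gamma>0$. Among the actors in blocks with $\theta_a\ge1+\gamma$, the selector labels all but $o(N)$ correctly. Among those in blocks with $\theta_a\le1-\gamma$, no method labels more than $o(N)$ correctly. The loads are proportional to $n\rho^2$, so the equation $\theta_a=1$ gives the critical amount of data for block $a$, including its constant.
\end{remark}

\begin{corollary}\label{c1}
In Theorem~\ref{t1}(i), suppose that $\theta_a\ge1+\gamma$ for all but $o(K)$ blocks, with $\gamma>0$ fixed. Then $\pi(\wh E)$ and $E$ differ in $o_P(|\cU|)$ edges.
\end{corollary}

\subsection{Exact edge selection}

In the first order model, a local version of \eqref{adm} finds every block and every edge. We identify $\cU$ with $\wbK$. Fix $\gamma,\beta\in(0,1)$, and put $\tau=\gamma\beta/4$ and $J=J(\tau/2,M)$. Let $\mathcal W$ be the set of symmetric $K\times K$ matrices with at most $J$ nonzero entries per row, all of which are multiples of $\tau/(2J)$ in $[-2,2]$. By Fact~\ref{f3}, some $w\in\mathcal W$ has $\|w-\Sigma\|\le\tau$.

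For sets $B,B'$ of $b$ actors, let $F$ be the set of couples $\{\alpha,\alpha'\}$ with $\alpha\subset B$ and $\alpha'\subset B'$. Put $Q(B,B')=X(1_F)/(n\rho^2|F|)$.

Choose any $z'\in\cZ$ and $w\in\mathcal W$ with the following two properties. Here $B_1,\dots,B_K$ are the blocks of $z'$, and $g^{V,S}$ denotes the function in \eqref{ker}.
\begin{itemize}
\item[(a)] Whenever $R\subset\wbK$, $S\subset\bigcup_{k\in R}B_k$, and $V\supset S$ omits at most $\beta b$ actors of each block,
\[
\Gamma(g^{V,S})\ge(1+\gamma/2)|S|\log K-\tau|R|\,b\log K .
\]
\item[(b)] $Q(B_k,B_k)\ge e-\beta$ for every $k$.
\end{itemize}
Let $\wh\Sigma$ minimize $\max_{k\ne l}|e^{\wh\sigma_{kl}}-Q(B_k,B_l)|$ among the matrices satisfying A1.1--A1.3, and let $\wh E$ be the edge set of its inverse.

\begin{theorem}\label{t2}
In the first order model, let A1 and A2 hold, let $K\le n^M$, and suppose that $\min_a\theta_a\ge1+\gamma$. Fix $\beta$ sufficiently small in terms of $\gamma$ and $M$. Then, with probability tending to one, a pair $(z',w)$ with properties (a) and (b) exists, and for every such pair there is a permutation $\pi$ with
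\[
\min_k\big|B_k\cap z^{-1}(\pi(k))\big|\ge(1-C\sqrt\beta)\,b\qquad\text{and}\qquad\pi(\wh E)=E .
\]
\end{theorem}

\begin{remark}
If $\Sigma$ is invariant under a transitive group of permutations, then all loads equal one number $\theta$. For $\theta\ge1+\gamma$ the graph is recovered exactly. For $\theta\le1-\gamma$ not even a positive fraction of its vertices, the blocks, can be located.

Both selectors are exhaustive searches. The theorems describe the statistical limit, and we make no claim about polynomial time algorithms, or about networks with $\lambda$ bounded away from zero.
\end{remark}

\subsection{Extension}\label{sext}

The density need not be known, and the blocks may be denser than their surroundings.

\begin{corollary}\label{c2}
\begin{enumerate}
\item[(i)] Theorems~\ref{t1} and \ref{t2} remain true if the selectors use the observed tie density in place of $\rho$.
\item[(ii)] In the second order model suppose that $K\lambda\to\infty$, which follows from A2 when $n$ is bounded. Then Theorem~\ref{t1} remains true, with the same loads, if uniformly bounded constants are added to the log-odds of the diagonal cells.
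\end{enumerate}
\end{corollary}

For the examples, let
\[
\chi=|\cU|^{-1}\sum_{u,v}h(\sigma_{uv}).
\]
Then $\chi\ge1$, with equality only if $\Sigma=I$. The average load is asymptotic to $n\rho^2b^3\chi/(8\log K)$ in the first order model, and to $n\rho^2b^3K\chi/(4\log K)$ in the second.

Call $\Sigma$ \emph{homogeneous} if $\sum_vh(\sigma_{uv})=\chi+o(1)$ for all but $o(|\cU|)$ cells $u$. In that case, splitting each weight equally among the four endpoints of the two dyads gives loads whose empirical variance tends to zero. The optimal loads have the same mean and no larger variance. Hence almost all blocks have the same threshold.

\begin{example}[Replicated networks]
In the first order model with homogeneous $\Sigma$, the critical number of networks is $n_0/\chi$, where $n_0=8\log K/(\rho^2b^3)$. The simulations of \cite{WP} use $\sigma_{kl}=r^{|k-l|}$ with $r=0.7$. For this matrix
\[
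\chi\to\sum_{j\ge2}\frac{j-1}{j!}\,\frac{1+r^j}{1-r^j}\approx2.40 .
\]
Now let half of the blocks form such a chain, and let the others be independent. For $n\sim n_0/2$ the blocks of the chain are recovered, while the independent blocks cannot be found by any method. The two kinds of blocks have exactly the same marginal distribution.
\end{example}

\begin{example}[A single network]
In the second order model let $n=1$ and $\sqrt{N\log N}\ll K\ll N$. For homogeneous $\Sigma$ the critical average degree is
\[
N\rho=2K\sqrt{\frac{\log K}{N\chi}},
\]
and A2 holds at every constant multiple of this degree, for $M$ large enough.

To obtain families $\mathcal S$, view $\epsilon$ as a symmetric $K\times K$ matrix. Let $G$ be a symmetric $K\times K$ matrix with boundedly many nonzero entries per row and with eigenvalues in a fixed compact subset of $(0,\infty)$. Take the Gaussian law with exponent $-{\rm tr}(\epsilon G\epsilon)$ or $-{\rm tr}(\epsilon G\epsilon G)$, rescaled to unit variances. The first is a Gaussian Markov graph in the sense of \cite{FS}, and the second is a symmetric matrix normal law. In both cases $\Sigma$ is a Lipschitz function of $G$ in operator norm. So the matrices of either kind that satisfy A1.1--A1.3 have nets of size $e^{O(K\log K)}$, and A1.4 holds. A wrong edge $\{k,l\}$ of $G$ produces $K-O(1)$ wrong edges $\{\{k,a\},\{l,a\}\}$ of $D$. By Corollary~\ref{c1}, one network above the threshold therefore determines the graph of $G$ up to $o(K)$ edges.

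For the matrix normal law with $G^{-1}=(r^{|k-l|})$ and $r=0.7$,
\[
\chi\to\sum_{j\ge2}\frac{j-1}{j!}\Big(\frac{1+r^j}{1-r^j}\Big)^2\approx6.07 .
\]
\end{example}

\section{Appendix: proofs}\label{s4}

We use three published inequalities.
\begin{itemize}
\item \emph{Janson's inequality} \citep[Chapter 8]{AlS}. Consider events that each require a given set of independent Bernoulli variables to equal one. The probability that none occurs is at most $e^{-m+\Delta}$. Here $m$ is the sum of their probabilities, and $\Delta$ is the sum of the joint probabilities over pairs of distinct events that share a variable.
\item \emph{Gaussian concentration} \citep[Theorem 5.6]{BLM}. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2L^2)}$.
\item \emph{The transport inequality} of \cite{Tal}. A law $\nu$ can be coupled with $N(0,1)$ so that the mean squared difference is at most $2\,\KL(\nu\,\|\,N(0,1))$.
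\end{itemize}
We write ``whp'' for ``with probability tending to one''.

\subsection{Proof of Lemma~\ref{l1}}

\emph{Step 1: conditioning on $\epsilon$.} This step uses the method of maximal disjoint families \citep[Chapter 8]{AlS}. Let $g$ be any function with $|g|\le2$. Suppose that its support $F$ involves at most $rb^2$ dyads, and that each dyad lies in at most $Jb^2$ couples of $F$. The functions \eqref{ker} satisfy this with $r=|\cU|$.

Put $T=\lambda^{-1/5}$ and $\bar W=\min(W,T)$, and consider one network. For $x=\{\alpha,\alpha'\}$ let
\[
p_x=\rho^2W_{z(\alpha)}W_{z(\alpha')},\qquad\bar p_x=\rho^2\bar W_{z(\alpha)}\bar W_{z(\alpha')}.
\]
Call $x$ \emph{light} if both of its $W$'s are at most $T$, and \emph{heavy} otherwise. Let $F_0$ be the set of light couples in $F$.

Suppose that the set of kept couples equals $\mathcal M$. Then all dyads of $\mathcal M$ are ties, and no couple of $F_0$ that avoids these dyads consists of two ties. These two events are independent given $\epsilon$. The light couples that share a dyad with a given member of $\mathcal M$ have total probability at most $d=2Jb^2T^2\rho^2$. Janson's inequality gives
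\[
P(\mathcal M\mid\epsilon)\le\exp\Big(-\sum_{x\in F_0}p_x+\Delta\Big)\prod_{x\in\mathcal M}p_xe^d,
\qquad\Delta=rb^2(Jb^2)^2(T\rho)^3 .
\]
Multiply by $\prod_{x\in\mathcal M}e^{sg(x)}$ and sum over $\mathcal M$. The logarithm of the result is at most
\[
\sum_{x\in F}p_xe^{sg(x)+d}-\sum_{x\in F_0}p_x+\Delta .
\]
Since $T^4\lambda\to0$, we have $d=o(1)$, and both $\Delta$ and $d\sum_{F_0}p_x$ are $o(r\lambda^2)$. Summing over the networks yields
\begin{equation}\label{cond}
\log\E\big(e^{sX(g)}\mid\epsilon\big)\le\sum_t\sum_{x\in F}\bar p_x^{(t)}\big(e^{sg(x)}-1\big)
+C\sum_t\sum_{x\in F\text{ heavy}}p_x^{(t)}+o(rn\lambda^2).
\end{equation}

\emph{Step 2: averaging over $\epsilon$.} For a heavy couple, $p_x/\rho^2$ is at most the square of its larger $W$. So the second sum in \eqref{cond} is at most
\[
J\lambda^2\sum_t\sum_{u\in\cU}(W_u^{(t)})^2\,1\{W_u^{(t)}>T\}.
\]
This does not depend on $g$, and its mean is $o(H)$ by Fact~\ref{f1} and A2. Hence it is $o(H)$ whp.

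Denote the first sum by $f_g(\epsilon)$. We have $\E\bar W_u\bar W_v=e^{\sigma_{uv}}+o(1)$ uniformly over all cells, and $n\rho^2|F|=O(H)$. So $\E f_g$ equals the main term of \eqref{mgf} up to $o(H)$.

Since $0\le\partial W_u/\partial\epsilon_u\le W_u$, the function $\bar W_u$ is $T$-Lipschitz. Each of the $n|\cU|$ partial derivatives of $f_g$ is therefore $O(\lambda^2T^2)$. As $\|\Sigma\|\le M$, the squared Lipschitz constant of $f_g$ in standard Gaussian coordinates is $O(n|\cU|\lambda^4T^4)=O(H\lambda^{6/5})$. Hence, for some fixed $c'>0$,
\[
P\big(|f_g-\E f_g|>\lambda^{1/2}H\big)\le2\exp(-c'\lambda^{-1/5}H).
\]
There are only $e^{O(H)}$ functions $g_\zeta^S$, so a union bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{t1} and Corollary~\ref{c1}}

Fix $z$ and a small $\delta$. We use the event of Lemma~\ref{l1} for $s\in\{1,\pm\delta,\pm\delta^4\}$, and exponential bounds are understood conditionally on $\epsilon$ in this event. For $g=g_\zeta^S$ define
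\begin{align}
\bar\Gamma(g)&=n\rho^2\sum_x\big(e^{\sigma_x}g(x)-e^{g(x)}+1\big)\nonumber\\
&=\sum_{x\subset V,\ x\sim S}\Big(\omega_x\log K-n\rho^2\psi(\sigma_x,g(x))\Big),\label{gb}
\end{align}
where $\psi(\sigma,y)=e^y-e^\sigma-e^\sigma(y-\sigma)$. On $[-2,2]^2$ we have $c(y-\sigma)^2\le\psi(\sigma,y)\le C(y-\sigma)^2$. We first prove four lemmas.

\begin{lemma}\label{ldev}
Let $s\in\{\delta,\delta^4\}$. For any nonrandom family of at most $e^{3s^2H}$ functions $g_\zeta^S$, whp all of its members satisfy $|\Gamma(g)-\bar\Gamma(g)|\le CsH$.
\end{lemma}

\begin{proof}
We have $n\rho^2\sum_xg(x)^2\le n\lambda^2\|w\|_F^2\le CH$. A Taylor expansion in \eqref{mgf} gives
\[
\log\E\big(e^{\pm s(\Gamma(g)-\bar\Gamma(g))}\mid\epsilon\big)\le Cs^2H+o(H).
\]
Apply Markov's inequality and a union bound.
\end{proof}

Let $\Sigma^0$ be a point of the net closest to $\Sigma$.

\begin{lemma}\label{ltrue}
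Let $V=\{i:\ell_i>y\}$ for a nonrandom $y$, and let $\zeta=(V,z|_V,\Sigma^0)$. Then whp
\[
\Gamma(g_\zeta^S)\ge\log K\sum_{i\in S}\ell_i-\delta^3H\qquad\text{for all }S\subset V .
\]
\end{lemma}

\begin{proof}
Here $\|w-\Sigma\|_F\le2\delta^2|\cU|^{1/2}$, so the $\psi$-terms of \eqref{gb} add up to at most $C\delta^4H$. Apply Fact~\ref{f2} to the other terms. Then apply Lemma~\ref{ldev} with $s=\delta^4$ to the at most $2^N$ sets $S$.
\end{proof}

Let $q=\lceil\min(b,\log K)^{1/2}\rceil$. Given a labeling $z'$ of $V$, call $i\in V$ \emph{scattered} if fewer than $b/q$ actors share both its $z$-label and its $z'$-label. The next lemma shows that, to first order, only the labels of scattered actors are costly to describe, and that these labels contribute no score.

\begin{lemma}\label{lsc}
The number of candidates with exactly $j$ scattered actors is at most $K^je^{o(H)}$. If $S$ is the set of scattered actors of $\zeta$, then for all $y$,
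\[
P\big(\Gamma(g_\zeta^S)\ge y\mid\epsilon\big)\le e^{-y+o(H)} .
\]
\end{lemma}

\begin{proof}
There are $e^{o(H)}$ choices of $V$, $S$ and $\Sigma'$. In each true block, the actors that are not scattered use at most $q$ labels. These lists of labels can be chosen in at most $K^{qK}$ ways, and the labels from the lists in at most $q^N$ ways. Both numbers are $e^{o(H)}$. The scattered actors have at most $K^j$ labelings.

For the second claim, \eqref{mgf} with $s=1$ gives
\[
\log\E\big(e^{\Gamma(g)}\mid\epsilon\big)\le n\rho^2\sum_x(e^{\sigma_x}-1)(e^{g(x)}-1)+o(H)
\le Cn\rho^2\sum_{x:\,g(x)\ne0}|\sigma_x|+o(H).
\]
Each couple in the last sum has the form $\{\{i,i'\},\alpha'\}$ with $i\in S$. Fix $k=z'[i]$, $i'$ and $\alpha'$. At most $2b|\cU|\cdot Jb^2$ such triples have $w_{\{k,z'[i']\}z'(\alpha')}\ne0$. Let $n_a$ be the number of $i\in S$ with $z'[i]=k$ and $z[i]=a$. Then $n_a<b/q$ and $\sum_an_a\le b$. By the Cauchy--Schwarz inequality, the sum over $i$ is at most
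\begin{equation}\label{cs}
\sum_an_a\big|\sigma_{\{a,z[i']\}z(\alpha')}\big|\le M\Big(\sum_an_a^2\Big)^{1/2}\le Mb/\sqrt q .
\end{equation}
The total is $O(n\lambda^2|\cU|/\sqrt q)=o(H)$, and Markov's inequality finishes the proof.
\end{proof}

The last lemma rests on the observation that conditioning on a tie shifts the latent vector by approximately one column of $\Sigma$. For log Gaussian Cox processes the corresponding statement is exact \citep{CMW}.

\begin{lemma}\label{linf}
Let $P_z$ be the law of $Y$. Let $P_z^V$ be the law obtained by replacing the entries $Y_\alpha^{(t)}$ with $\alpha\not\subset V$ by independent Bernoulli$(\rho)$ variables. Uniformly in $V$,
\[
\KL(P_z\,\|\,P_z^V)\le(1+o(1))\log K\sum_{x\not\subset V}\omega_x .
\]
\end{lemma}

\begin{proof}
It suffices to take $n=1$. Order the dyads, with those inside $V$ first. Each $Y_\alpha$ is Bernoulli$(\rho)$, so by the chain rule the divergence equals $\sum_{\alpha\not\subset V}I(Y_\alpha;Y_{<\alpha})$. Fix $\alpha$ with $u=z(\alpha)\in\cU$; the other terms vanish. Let $P$ be the law of $Y_{<\alpha}$, and let $P^y$ be its law given $Y_\alpha=y$. Then
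\[
I(Y_\alpha;Y_{<\alpha})=\rho\,\KL(P^1\|P)+(1-\rho)\,\KL(P^0\|P).
\]

Let $\nu_y$ be the law of $\epsilon_u$ given $Y_\alpha=y$. Couple $\xi_y\sim\nu_y$ with $\epsilon_u$, independently of $\epsilon-\epsilon_u\Sigma_{\cdot u}$, and put $\Delta_y=\xi_y-\epsilon_u$. Then $\epsilon+\Delta_y\Sigma_{\cdot u}$ has the law of $\epsilon$ given $Y_\alpha=y$.

Let $\varphi$ be the logistic function. The divergence of Bernoulli$(\varphi(a+s))$ from Bernoulli$(\varphi(a))$ equals $\int_0^sr\varphi'(a+r)\,dr$. Since $\varphi'(a)\le e^a$, this is at most $e^ah(s)$. By joint convexity,
\[
\KL(P^y\|P)\le\sum_{\alpha'<\alpha:\ v=z(\alpha')\in\cU}e^\mu\,\E\big[e^{\epsilon_v}h(\sigma_{uv}\Delta_y)\big].
\]
We have $h(\sigma_{uv}\Delta_y)\le\sigma_{uv}^2\Delta_y^2e^{|\Delta_y|}$. By Fact~\ref{f1}, each exponential moment of $|\Delta_y|$ is bounded, whatever the coupling.

The law $\nu_1$ has density $W_u$ with respect to $N(0,1)$, so it tends to $N(1,1)$ in total variation. Choose the coupling so that $P(\Delta_1\ne1)\to0$. Applying the Cauchy--Schwarz inequality on the event $\Delta_1\neq1$, we see that the summand for $y=1$ is at most $e^{\mu+1/2}h(\sigma_{uv})+o(\rho)\sigma_{uv}^2$.

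The law $\nu_0$ has density $(1-\rho W_u)/(1-\rho)$. Its $\chi^2$-divergence from $N(0,1)$ is $O(\rho^2)$, and hence so is its Kullback--Leibler divergence. The transport inequality gives a coupling with $\E\Delta_0^2=O(\rho^2)$. By H\"older's inequality,
\[
\E\big[\Delta_0^2e^{|\Delta_0|+\epsilon_v}\big]\le(\E\Delta_0^2)^{2/3}\big(\E\Delta_0^2e^{3|\Delta_0|+3\epsilon_v}\big)^{1/3}=O(\rho^{4/3}).
\]
So the summand for $y=0$ is $o(\rho^2)\sigma_{uv}^2$.

Since $s^2\le4h(s)$ on $[-1,1]$, we obtain
\[
I(Y_\alpha;Y_{<\alpha})\le(1+o(1))\rho^2\sum_{\alpha'<\alpha}h(\sigma_{\{\alpha,\alpha'\}}).
\]
Summing over $\alpha\not\subset V$ counts each couple $x\not\subset V$ once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(i)]
\emph{The selected set.} By \eqref{adm} and Lemma~\ref{lsc}, the conditional probability that some admissible candidate has at least $2\delta^2N$ scattered actors is at most
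\[
\sum_{j\ge2\delta^2N}K^jK^{-(1+\delta)j}e^{\delta^3H+o(H)}\le e^{-\delta^3H+o(H)} .
\]
The remaining candidates form a nonrandom family of size at most $e^{3\delta^2H}$. Let $\wh g$ be the function $g_\zeta$ of the selected candidate. By Lemma~\ref{ldev}, $\Gamma(\wh g)\le\bar\Gamma(\wh g)+C\delta H$ whp.

The candidate of Lemma~\ref{ltrue} with $y=1+\delta$ is whp admissible, and its value \eqref{obj} is at least $\log K\sum_i(\ell_i-1-\delta)_+-\delta^3H$. We compare it with the selected candidate, using \eqref{gb} and Fact~\ref{f2}:
\[
\log K\sum_{i\in\wh V}(\ell_i-1-\delta)-n\rho^2\sum_{x\subset\wh V}\psi(\sigma_x,\wh g(x))
\ge\log K\sum_i(\ell_i-1-\delta)_+-C\delta H .
\]
It follows that the left side of \eqref{r1} is at most $C\delta N$ and, by A2, that
\begin{equation}\label{fit}
\sum_{x\subset\wh V}\big(\sigma_x-\wh g(x)\big)^2\le C\delta b^4|\cU| .
\end{equation}

\emph{The labels.} For $k\in\wh A$ let $B_k=\wh z^{-1}(k)$, and let $f_kb$ be the size of its largest intersection with a true block. At least $(1-f_k)b^2$ ordered pairs $i,i'\in B_k$ have $z[i]\ne z[i']$.

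Call a couple $x\subset\wh V$ \emph{false} if $\wh z$ puts both of its dyads in the same cell of $\cU$, but $z$ does not. For such a couple $\wh g(x)\ge1-\delta^2$, while $\sigma_x\le1-1/M$ by A1.1. So by \eqref{fit} there are at most $C\delta b^4|\cU|$ false couples.

In the first order model, every couple inside $B_k$ that contains a dyad $\{i,i'\}$ as above is false. Hence $\sum_k(1-f_k)\le C\delta K$.

In the second order model, take $i,i'\in B_k$ as above. Take $j'\in\wh V\setminus B_k$ with $z[j']\ne z[i]$, and take $j$ with $\wh z[j]=\wh z[j']$. Then $\{\{i,j\},\{i',j'\}\}$ is false, and each couple arises at most four times in this way. Hence $(|\wh A|-2)\sum_k(1-f_k)\le C\delta K^2$. Since $\sum_k(1-f_k)\le|\wh A|$, in both models we have, for large $K$,
\[
\sum_{k\in\wh A}(1-f_k)\le C\sqrt\delta\,K .
\]
Call $k$ \emph{good} if $f_k>1/2$. Distinct good labels have distinct majority blocks. Extend this assignment to a permutation $\pi$. Then the left side of \eqref{r2} is at most $2b\sum_k(1-f_k)\le C\sqrt\delta N$.

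\emph{The covariances.} Let $w$ be the sparse approximation of $\wh\Sigma$. If $u,v\in\cU$ consist of good labels, then at least $cb^4$ couples have $\wh g(x)=w_{uv}$ and $\sigma_x=\sigma_{\pi(u)\pi(v)}$, namely those over $u,v$ whose actors are all labeled correctly. By \eqref{fit} and $\|w-\wh\Sigma\|\le\delta^2$, these pairs contribute at most $C\delta|\cU|$ to \eqref{r3}. At most $C\sqrt\delta|\cU|$ cells of $\cU$ contain a label of $\wh A$ that is not good. By A1.1, the row and the column of each such cell contribute at most $C$.

The three normalized errors are thus whp at most $C\sqrt\delta$, for every small fixed $\delta$ and uniformly in $z$ and $\Sigma$. So they tend to zero in probability if $\delta\to0$ slowly enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
By \eqref{r1}, $\wh A$ omits $o_P(K)$ labels. Hence \eqref{r3} and A1.1 give $\|\wh\Sigma-\Sigma\|_F^2=o_P(|\cU|)$ after relabeling. Now use $\|\wh\Sigma^{-1}-D\|_F\le M^2\|\wh\Sigma-\Sigma\|_F$, together with A1.3 for both matrices.
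\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(ii) and (iii)]
Now $z$ is uniform. Its entropy is $\log|\cZ|=H-O(N)$.

\emph{Step 1: an upper bound on the information.} Let $V=\{i:\ell_i>1\}$. The entropy of $(V,z|_V)$ is at most $|V|\log K+N\log2$, and this pair determines $P_z^V$. Therefore
\[
I(z;Y)\le|V|\log K+N\log2+\E\,\KL(P_z\|P_z^V).
\]
By Fact~\ref{f2}, $\sum_{x\not\subset V}\omega_x=\sum_{i\notin V}\ell_i\le N$. Lemma~\ref{linf} now gives
\begin{equation}\label{up}
I(z;Y)\le b\log K\sum_a\min(1,\theta_a)+o(H).
\end{equation}

\emph{Step 2: supplying the missing information.} Put $r_k=(1-\theta_k)_+$. Given $z$, generate a binary array $\Xi=(\Xi_{ik})$ independently of $(\epsilon,Y)$. Set $\Xi_{i,z[i]}=1$, and let the other entries be independent with $P(\Xi_{ik}=1)=K^{-r_k}$. We claim that
\begin{equation}\label{all}
I(z;Y,\Xi)=H-o(H).
\end{equation}
Let $\mathcal L$ be the list of all $z'\in\cZ$ such that $\Xi_{i,z'[i]}=1$ for every $i$ and such that $\zeta=(\cV,z',\Sigma^0)$ satisfies
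\[
\Gamma(g_\zeta^S)\ge\log K\sum_{i\in S}\theta_{z'[i]}-\delta^3H\qquad\text{for all }S\subset\cV .
\]
This list is a function of $(Y,\Xi)$. By Lemma~\ref{ltrue} with $y=-1$, it contains $z$ whp.

Fix $z$ and $z'$, and let $S$ be the set of scattered actors. At most $N/q$ of them have $z'[i]=z[i]$. Since $\theta_k+r_k\ge1$, Lemma~\ref{lsc} gives
\[
P(z'\in\mathcal L\mid z,\epsilon)\le e^{\delta^3H+o(H)}K^{N/q}\prod_{i\in S}K^{-\theta_{z'[i]}-r_{z'[i]}}
\le K^{-|S|}e^{\delta^3H+o(H)} .
\]
By the counting part of that lemma and Markov's inequality, $|\mathcal L|\le e^{2\delta^3H}$ whp. So the conditional entropy of $z$ given $(Y,\Xi)$ is at most $2\delta^3H+o(H)$. The law of $(z,Y,\Xi)$ does not depend on $\delta$, and \eqref{all} follows.

\emph{Step 3: none of the side information is redundant.} Let $\tilde z=\tilde z(Y)$ be an estimator; by conditioning we may assume that it is not randomized. Let $\pi$ attain the maximum in (ii), and let $G=\{i:\pi(\tilde z[i])=z[i]\}$. The pair $U=(\pi,G)$ is a function of $(z,Y)$, and its entropy is at most $K\log K+N\log2=o(H)$. Hence
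\[
I(z;\Xi\mid Y)\le I(z;\Xi\mid Y,U)+o(H).
\]
Given $(Y,U)$, the labels $z[i]$ with $i\in G$ are known. Define a reference law for $\Xi$ with independent rows. The rows $i\in G$ have their true law, and in the other rows all entries are independent Bernoulli$(K^{-r_k})$. The divergence of the law of $\Xi$ given $(z,Y,U)$ from this reference is $\sum_{i\notin G}r_{z[i]}\log K$, and its mean bounds $I(z;\Xi\mid Y,U)$. With \eqref{all} we obtain
\[
H-o(H)\le I(z;Y)+b\log K\sum_ar_a-\log K\;\E\sum_{i\in G}r_{z[i]} .
\]
Note that $\min(1,\theta_a)+r_a=1$. Inserting \eqref{up} gives $\E\sum_{i\in G}r_{z[i]}=o(N)$, which is (ii). Dropping the last term instead gives the lower bound that matches \eqref{up}, which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

Put $H_1=b\log K$, so that $1/M\le n\lambda^2/H_1\le M$.

\emph{Step 1: local bounds.} Consider the averages over $t$ of $\bar W_a^{(t)}$, of $\bar W_a^{(t)}\bar W_{a'}^{(t)}$, and of $(W_a^{(t)})^21\{W_a^{(t)}>T\}$, for $a,a'\in\wbK$. Their terms are iid with bounded moments of every order, so the $2p$-th central moment of each average is $O(n^{-p})$. Since $K\le n^M$, whp all of these averages are within $n^{-1/4}$ of their means.

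We condition on $\epsilon$ in this event. Summing over $t$ first in \eqref{cond} shows that \eqref{mgf} holds for \emph{every} $g$ covered by \eqref{cond}, with error $o(rH_1)$ in place of $o(H)$. If also $\sum_xg(x)^2\le Cr'b^4$ and $r=O(r')$, then the proof of Lemma~\ref{ldev} gives, for fixed $s\in(0,1]$,
\begin{equation}\label{loc}
P\big(|\Gamma(g)-\bar\Gamma(g)|>Csr'H_1\mid\epsilon\big)\le e^{-5s^2r'H_1} .
\end{equation}
Here $\bar\Gamma$ is defined by the first line of \eqref{gb}.

\emph{Step 2: the truth has properties (a) and (b).} Take $z'=z$ and $\|w-\Sigma\|\le\tau$. Let $R,S,V$ be as in (a), with $|R|=r\ge1$. By Fact~\ref{f2}, the couples $x\sim S$ have total weight at least $(1+\gamma)|S|$. The couples that involve a given $i\in S$ and an actor outside $V$ have total weight at most
\[
3\beta b^3\,\frac{n\rho^2}{\log K}\sum_ah(\sigma_{z[i]a})\le C\beta .
\]
The $\psi$-terms in \eqref{gb} involve only the rows of $w-\Sigma$ indexed by $R$, and they add up to at most $C\tau^2rH_1$. For small $\beta$, inequality \eqref{loc} with $s=\tau^2$ now shows that (a) fails for this triple with probability at most $e^{-5\tau^4rH_1}$.

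The function $g^{V,S}$ involves at most $(J+1)r$ blocks. So for given $r$ there are at most $K^r4^{(J+1)rb}=e^{o(rH_1)}$ different conditions. Summing over $r$ shows that (a) holds whp. Property (b) follows from \eqref{loc} with $r'=1$ and $s=\beta^2$, and a union bound over the $K=e^{o(H_1)}$ blocks.

\emph{Step 3: every selected block has few scattered actors.} For a pair $(z',w)$, let $R$ index the blocks with more than $\beta b$ scattered actors, and suppose that $r=|R|\ge1$. Let $S$ be the set of scattered actors in these blocks, so that $j=|S|\ge\beta br$. Let $V$ consist of all actors except the scattered actors of the other blocks. Then $(R,S,V)$ is one of the triples in (a).

We count the possible functions $g^{V,S}$ for given $r$ and $j$. The set $R$ and the rows of $w$ that it indexes can be chosen in $e^{O(r\log K)}$ ways, and they single out at most $(J+1)r$ blocks. In each of these, the actors that are not scattered form a union of at most $q$ subsets of true blocks. This leaves at most $(K2^b)^q=e^{o(H_1)}$ choices per block. Since $\binom Nm\le K^mb^m/m!$, the scattered parts of the blocks in $R$ can be chosen in at most $K^je^{br}$ ways. In total there are at most $K^je^{o(rH_1)}$ functions.

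For each of them the bound \eqref{cs} applies, now with at most $rb\cdot Jb^2$ triples. Hence $\log\E(e^{\Gamma(g^{V,S})}\mid\epsilon)=o(rH_1)$. The probability that some pair with $R\ne\emptyset$ has property (a) is therefore at most
\[
\sum_{r\ge1}\ \sum_{\beta br\le j\le br}K^{-\gamma j/2}e^{(\tau+o(1))rH_1}\le\sum_{r\ge1}e^{-(\tau-o(1))rH_1}\to0 .
\]

\emph{Step 4: blocks and edges.} Let $\mathcal B$ be the family of sets of $b$ actors that, viewed as blocks of a labeling, have at most $\beta b$ scattered members. By the count above, $|\mathcal B|\le e^{2\beta H_1}$. Apply \eqref{loc} with $r'=1$ and $s=\sqrt\beta$. Whp, for all $B,B'\in\mathcal B$, the ratio $Q(B,B')$ is within $C\sqrt\beta$ of the average of $e^{\sigma_x}$ over the couples that define it.

By Step 3 this applies to the selected blocks. Define $f_k$ as before. At least a fraction $1-f_k$ of the couples inside $B_k$ contain a dyad joining two true blocks, and these have $\sigma_x=0$. So (b) implies
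\[
e-\beta\le e-(e-1)(1-f_k)+C\sqrt\beta .
\]
Thus $f_k\ge1-C\sqrt\beta$ for all $k$, and the majority blocks define a permutation $\pi$. Relabel so that $\pi$ is the identity.

For $k\ne l$ we now have $|Q(B_k,B_l)-e^{\sigma_{kl}}|\le C\sqrt\beta$. By the definition of $\wh\Sigma$, all entries of $\wh\Sigma-\Sigma$ have modulus at most $C\sqrt\beta$. The rows of $D$ and of $\wh D=\wh\Sigma^{-1}$ have $\ell_1$-norm at most $M^2$. So the entries of $\wh D-D=\wh D(\Sigma-\wh\Sigma)D$ have modulus at most $C\sqrt\beta$, which is less than $1/M$ for small $\beta$. By A1.3, the two matrices have the same support. \qed

\subsection{Proof for Section~\ref{sext}}

(i) Let $\wh\rho$ be the observed tie density. It has mean $\rho$. Conditioning on $\epsilon$ and using the Gaussian Poincar\'e inequality, we get
\[
{\rm Var}(\wh\rho/\rho)\le\frac{C}{nN^2\rho}+\frac{C}{n|\cU|}\to0 .
\]
Replacing $\rho$ by $\wh\rho$ therefore changes the scores uniformly by $o_P(H)$ in \eqref{adm} and \eqref{obj}, and by $o_P(|R|H_1)$ in (a). It multiplies $Q$ by $1+o_P(1)$. The proofs allow for errors of these sizes.

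(ii) The shifted variables $W_u$ still have bounded moments, and $\bar W_u$ is still $T$-Lipschitz. In Lemma~\ref{l1}, the mean of $\bar p_x$ changes only for the $O(Kb^4)$ couples of $F$ that contain a dyad within a true block. The total change is $O(nK\lambda^2)=o(H)$.

In the chain rule of Lemma~\ref{linf}, a dyad within a block contributes $O(\rho)$ by convexity. These terms add up to $O(nK\lambda)=O(H/(K\lambda))=o(H)$. For the other dyads, the summands with $v$ diagonal change by a bounded factor, which adds $O(nK\lambda^2)$ in total. So both lemmas hold up to $o(H)$. The rest of the proof uses the law of $Y$ only through these two lemmas. \qed

\end{document}
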